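# How Much Shaping Does a Short Reward Horizon Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shaping can speed reinforcement learning by shortening the reward horizon, the number of steps a learner must look ahead to recognize an optimal action. We ask how many rewards must be changed to do this. We prove that every episodic MDP can be given reward horizon $H$, with its optimal policy intact, by shaping a fraction $H/(2H-1)$ of its critical region. No smaller fraction suffices in general, even with three actions and two successors per action. There is therefore a threshold at one half. Any larger fraction buys a constant horizon, while any smaller fraction can leave the horizon proportional to the length of the task. We also find the exact fraction for any finite set of horizons, and we identify the causes of the threshold. It disappears if the task is deterministic, if native reward comes only at the end, if the learner's lookahead stops at fixed checkpoints, or if the shaping signal has one bit of memory.

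## 1. Introduction

Laud and DeJong (2003) explain shaping through two properties of a Markov decision process (MDP). The *critical region* is the set of states that the optimal policy visits. The *reward horizon* is a lookahead that suffices to choose correctly in those states. Their bound on learning time is exponential in the horizon, and they view shaping as a means of reducing it. In their experiment a walking robot receives a shaping signal every one, five, or fifteen actions, and this interval is taken to represent the horizon.

This suggests a simple trade: to obtain horizon $H$, shape one state in $H$. Each shaped state is a place where a trainer must intervene, so it is natural to ask what the trade really is. What fraction of the critical region must be shaped to obtain a given reward horizon?

Much is known when the trainer may change every reward. Ng, Harada, and Russell (1999) show that potential-based shaping preserves optimal policies, and taking the optimal value function as the potential gives horizon one. Gros and Zanon (2020) modify costs so that a receding-horizon controller becomes optimal. Tessler and Mannor (2020) and Sowerby, Zhou, and Littman (2022) design rewards that remain correct under heavy discounting. Malik et al. (2021) and Laidlaw, Russell, and Dragan (2023) bound learning time using relatives of the reward horizon.

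The closest work is that of Devidze et al. (2021). They limit the number of rewarded states, require policy invariance, and optimize the gaps between actions over a set of horizons. Their framework makes good use of a given budget. We know of no earlier result that determines how large the budget must be.

We show that the answer is $H/(2H-1)$, which stays above one half however long a horizon we accept. The reason lies at the far edge of the lookahead. An unshaped decision may depend on value that the learner cannot see, so the trainer must move that value inside the edge. The edge advances with every step, and each unshaped decision forces shaping somewhere else. The best schedule is silent for $H-1$ steps and then active for $H$. Evenly spaced Markov rewards can fail to shorten the horizon at all, beyond a few steps.

## 2. The Framework

We use the episodic setting of Laud and DeJong and add a measure of the amount of shaping.

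### 2.1 Tasks and Shaping Functions

An MDP $M$ has finitely many states and actions, an initial state $s_0$, mean rewards $r(s,a)$, and task length $L$. States record the step number, so they form layers $S_0,\dots,S_L$, and actions are taken at steps $0,\dots,L-1$. An episode that ends early continues through absorbing states, which we treat like any other states. A discount $\gamma>0$ can be absorbed by multiplying the rewards at step $t$ by $\gamma^t$. Shifting and rescaling rewards changes no comparison between policies, so for upper bounds we take $0\le r\le1$.

Let $V^*$ and $Q^*$ be the optimal value functions, let $\pi^*$ be an optimal policy, and let $\Delta(s,a)=V^*(s)-Q^*(s,a)$. The *critical region* CR consists of the states before step $L$ that $\pi^*$ reaches with positive probability. We assume that the optimal action is unique on CR.

A *shaping function* $f(s,a)$ is any real function added to the reward. (One that also depends on the successor state can be replaced by its mean.) A state is *shaped* if $f(s,a)\ne0$ for some $a$, and $|f|$ is the number of shaped states, critical or not. The trainer knows $M$. The symbols $V^*,Q^*,\pi^*,\Delta$, and CR always refer to the native rewards.

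### 2.2 The Price of a Reward Horizon

For $s\in S_t$, the sub-MDP $m_h(s)$ starts in $s$ and covers steps $t,\dots,e-1$, where $e=\min(t+h,L)$ is its *edge*. Let $Q^f_e(s,a)$ be the best expected shaped return over these steps with first action $a$. Let $V^f_e(s)=\max_aQ^f_e(s,a)$, with $V^f_e=0$ on $S_e$. The sub-MDP is *accurate* if $\pi^*(s)$ is the only maximizer.

**Definition 2.1** A shaping function is *faithful* if $m_L(s)$ is accurate for every $s\in\mathrm{CR}$. It gives *reward horizon* $H$ if $m_H(s)$ is accurate for every $s\in\mathrm{CR}$.

Faithfulness says that shaping has not changed the solution to the task. Laud and DeJong also require a bounded variance-mean ratio in the sub-MDPs. Our lower bounds do not use this requirement, and we check it for our main construction.

**Definition 2.2** The *price* of a set of horizons $\mathcal H$ is

$$\operatorname{price}(\mathcal H)=\sup_M\ \min_f\ \frac{|f|}{|\mathrm{CR}|},$$

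where $f$ ranges over faithful shaping functions that give every horizon in $\mathcal H$. We write $\operatorname{price}(H)$ for a single horizon.

## 3. Reducing the Reward Horizon

We first find a condition under which the trainer may stay silent, and then a task in which that condition is necessary. Counting the steps that can satisfy it gives the price.

### 3.1 Creating Silent Steps

Let $U\subseteq\{0,\dots,L-1\}$ be a set of *silent* steps. Call an edge $e\ge1$ *clear* if $e=L$, or if neither $e-1$ nor $e$ is silent. Let $\Phi=V^*$ on the layers $S_e$ with $e$ clear, and let $\Phi=0$ elsewhere. For each critical state $s$ at a step outside $U$, put

$$f_U(s,\pi^*(s))=2L+\mathbb E[\Phi(s')\mid s,\pi^*(s)]-\Phi(s).$$

All other values of $f_U$ are zero. The potential difference is the device of Ng, Harada, and Russell. The constant $2L$ lets us confine it to optimal actions in the critical region.

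**Theorem 3.1** *Let $f=f_U$, let $s$ be a critical state at step $t$, and let $t<e\le L$. If $t\notin U$ or $e$ is clear, then for every action $a$,*

$$Q^f_e(s,\pi^*(s))-Q^f_e(s,a)\ge\Delta(s,a).$$

Proof. We compare $f$ with a denser function $g$. Let $g=0$ at silent steps. For all states and actions at the other steps, let

$$g(s,a)=2L+\mathbb E[\Phi(s')\mid s,a]-\Phi(s)-L\cdot\mathbf 1[a\ne\pi^*(s)].$$

Since $0\le\Phi\le L$, we have $g\ge0$. Hence $f\le g$ everywhere, with equality on every pair that $\pi^*$ uses from a critical state. It suffices to show that under $g$, over steps $t,\dots,e-1$, the policy $\pi^*$ beats each policy starting with $a\ne\pi^*(s)$ by at least $\Delta(s,a)$.

If step $j$ is silent, then $\Phi$ vanishes on $S_j$ and $S_{j+1}$. The potential differences therefore telescope across all steps. Also, $r(s,a)=V^*(s)-\mathbb E[V^*(s')]-\Delta(s,a)$. Put $\Psi=V^*-\Phi$, and let $q$ count the steps in $t,\dots,e-1$ outside $U$. The expected return of any policy under $r+g$ is

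$$\Psi(s)+2Lq-\mathbb E[\Psi(s_e)]-\mathbb E\sum_{j=t}^{e-1}\Big(\Delta(s_j,a_j)+L\cdot\mathbf 1[j\notin U,\ a_j\ne\pi^*(s_j)]\Big).$$

For $\pi^*$ the sum is zero. If $e$ is clear, then $\Psi(s_e)=0$ and the competitor's sum is at least $\Delta(s,a)$. If $t\notin U$, the competitor's sum is at least $\Delta(s,a)+L$, which suffices because $0\le\Psi\le L$. □

The edge $L$ is clear, so $f_U$ is always faithful. Its values lie in $[0,3L]$. If the observed native rewards lie in $[0,1]$, the returns of a sub-MDP of length $H$ lie in $[0,H(3L+1)]$. In the sub-MDPs covered by the theorem, the variance-mean ratio against any competitor with a wrong first action $a$ is thus at most $H(3L+1)/\Delta(s,a)$.

### 3.2 A Task That Limits Silence

We now define a walking task $W(n,L)$, where $n$ is a power of two. There are three actions, the gaits $a=1,2,3$. In every state, an action other than 2 costs 1.

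During the first $t_0=\log_2n$ steps, fair coin tosses select a terrain $i\in\{1,\dots,n\}$, regardless of the actions. At each step $t\ge t_0$ the walker is either upright on its terrain, in state $u_{i,t}$, or down, in state $d_t$. It begins upright, and once down it stays down. Put $N=6L$ and $v_i=11iN$. When the walker is upright, gait $a$ earns $11ia$ and causes a fall with probability $a/N$. Finishing upright earns $v_i$, which we include in the mean reward of the last step.

Since $11ia+(1-a/N)v_i=v_i$, induction gives $V^*(u_{i,t})=v_i$ and $V^*(d_t)=0$ for $t<L$. Gait 2 is optimal everywhere, and every other action has $\Delta=1$. All upright states before step $L$ are critical, and $|\mathrm{CR}|\le(n+1)L$.

Fix any shaping function $f$, and let $c_t=\max_a(r+f)(d_t,a)$. For $t_0\le t\le L-2$, call $u_{i,t}$ *plain* if

1. it is unshaped,
2. gait 2 maximizes $Q^f_L(u_{i,t},\cdot)$, and
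3. $|c_t-v_i|>5N$.

The third condition sets aside any terrain that the trainer helps indirectly by shaping $d_t$. The $v_i$ are $11N$ apart, so it excludes at most one terrain per step.

**Theorem 3.2** *Let $u_{i,t}$ be plain and let $t<e\le L-1$. If gait 2 maximizes $Q^f_e(u_{i,t},\cdot)$, then neither $u_{i,e-1}$ nor $u_{i,e}$ is plain.*

Proof. We drop the index $i$. For an edge $E$ and $t_0\le j\le E$, let $x^E_j=V^f_E(u_j)-V^f_E(d_j)$ be the apparent value of being upright. Then $x^E_E=0$ and

$$x^E_j=\max_a\big[(r+f)(u_j,a)-c_j+(1-a/N)\,x^E_{j+1}\big].\tag{1}$$

If $u_j$ is unshaped and $j\le L-2$, the part of $Q^f_E(u_j,a)$ that depends on $a$ is $-(a/N)(x^E_{j+1}-v)-\mathbf 1[a\ne2]$. So gait 2 is a maximizer exactly when

$$|x^E_{j+1}-v|\le N.\tag{2}$$

Applying (2) at step $t$ with $E=L$ and with $E=e$ gives $|x^L_{t+1}-x^e_{t+1}|\le2N$.

The map from $x^E_{j+1}$ to $x^E_j$ in (1) does not depend on $E$. Whatever $f$ is, this map is a maximum of affine functions with slopes at least $1-3/N$. A composition of at most $L$ such maps has slope at least $(1-3/N)^L\ge1/2$. The composition for steps $e-1,\dots,t+1$ sends $x^L_e$ to $x^L_{t+1}$ and sends $0$ to $x^e_{t+1}$. Therefore

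$$|x^L_e|\le4N.$$

If $u_{e-1}$ were plain, (2) would give $x^L_e\ge v-N\ge10N$, a contradiction. If $u_e$ were plain, (1) with $a=2$ would give

$$x^L_e+c_e-v=(1-2/N)(x^L_{e+1}-v).$$

By (2), the right side has magnitude at most $N$. Then $|c_e-v|\le5N$, which contradicts the third condition. □

### 3.3 Finding the Price

Theorems 3.1 and 3.2 express the same rule: under horizon $h$, two silent steps may not be $h-1$ or $h$ apart.

Say that a set of integers *avoids* $D$ if no two of its members differ by an element of $D$. Let $\alpha(\ell)$ be the largest size of such a set within $\ell$ consecutive integers. Because $\alpha$ is subadditive, the limit $\mu(D)=\lim\alpha(\ell)/\ell$ exists. Finding this density is Motzkin's problem of missing differences (Cantor and Gordon, 1973).

**Theorem 3.3** *Let $\mathcal H$ be a finite, nonempty set of integers at least 2, and let $D=\{h-1,h: h\in\mathcal H\}$. Then*

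$$\operatorname{price}(\mathcal H)=1-\mu(D).$$

Proof. Suppose that $U$ avoids $D$. For $t\in U$ and $h\in\mathcal H$, the edge $\min(t+h,L)$ is clear. By Theorem 3.1, $f_U$ is faithful and gives every horizon in $\mathcal H$.

To choose $U$, take an avoiding set $B\subseteq\{0,\dots,\ell-1\}$ of size $\alpha(\ell)$. Each step of the task belongs to exactly $\alpha(\ell)$ of the $\ell+L-1$ translates $B+j$ with $-\ell<j<L$. The steps in some translate therefore hold at least a fraction $\alpha(\ell)/(\ell+L-1)$ of CR. Let $\ell\to\infty$. There are only finitely many choices of $U$, so one avoiding set holds at least a fraction $\mu(D)$. This proves the upper bound.

For the lower bound, let $f$ be any shaping function on $W(n,L)$. Call an upright state *mistaken* if gait 2 fails to be a maximizer in $m_L$ or in some $m_h$ with $h\in\mathcal H$. Consider the $\ell=L-1-t_0$ steps $t_0,\dots,L-2$. By Theorem 3.2, on each terrain the steps that are plain and not mistaken avoid $D$. Every other upright state at these steps is shaped, is mistaken, or is one of at most $\ell$ states that fail the third condition. Hence

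$$|f|+\#\{\text{mistaken states}\}\ \ge\ n\big(\ell-\alpha(\ell)\big)-\ell.\tag{3}$$

A faithful function that gives every horizon in $\mathcal H$ has no mistaken states. Divide by $(n+1)L$, let $L\to\infty$, and then let $n\to\infty$. □

Evaluating the density gives our main result.

**Corollary 3.4** *For $2\le H\le H'$,*

$$\operatorname{price}(H)=\frac{H}{2H-1},\qquad \operatorname{price}(\{H,\dots,H'\})=\frac{H'}{H+H'-1}.$$

Proof. Here $D=\{H-1,\dots,H'\}$. Put $P=H+H'-1$. We verify the known value $\mu(D)=(H-1)/P$. The integers with residues $0,\dots,H-2$ modulo $P$ avoid $D$, since their differences are at most $H-2$ or at least $H'+1$.

For the converse we use the circle argument of Katona (1972). Place $P$ consecutive integers on a circle. Any two members of an avoiding set are at circular distance at most $H-2$. If $x$ is one member, the others lie in the pairs $\{x+j,\ x+j-(H-1)\}$ modulo $P$, for $1\le j\le H-2$. The two points of each pair are at circular distance $H-1$, so each pair contributes at most one member. There are at most $H-1$ members in all. □

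A trainer who knows only that the learner looks at least $H$ steps ahead may thus have to shape almost as many states as CR contains. For a single horizon, the decisive fraction is one half.

**Corollary 3.5** *Consider faithful shaping functions with $|f|\le\beta|\mathrm{CR}|$.*

*(a) If $1/2<\beta<1$, every MDP has one that gives reward horizon $\lceil\beta/(2\beta-1)\rceil$.*

*(b) If $\beta<1/2$ and $\eta<1-2\beta$, then for some $n$ and all large $L$, none gives $W(n,L)$ a reward horizon below $\eta L$.*

Proof. Part (a) solves $H/(2H-1)\le\beta$. For (b), suppose that $f$ gives horizon $H$. By Theorem 3.2, the set of plain steps on a terrain is disjoint from its translate by $H$. It therefore has at most $(\ell+H)/2$ members. Counting as in (3) gives $\beta(n+1)L\ge n(\ell-H)/2-\ell$. Hence $H/L\ge1-2\beta-3/n-o(1)$. □

The lower bound also survives if we ask only for approximately optimal behavior. For scale, no policy in $W(n,L)$ loses more than $L$ in expected return.

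**Corollary 3.6** *Fix $H\ge2$, $\delta>0$, and $n>4/\delta$, and let $L$ be large. Let $f$ be any shaping function on $W(n,L)$ with $|f|\le(\operatorname{price}(H)-\delta)|\mathrm{CR}|$. Take a policy that chooses each action by solving the shaped $m_L$, and one that does so by solving the shaped $m_H$. At least one of them loses $\delta L/8$ or more in expected native return.*

Proof. By (3), at least $(\delta n-2-o(1))L\ge\delta nL/2$ states are mistaken. At each of them, one of the two policies takes an action with $\Delta=1$. Every policy reaches every upright state with probability at least $(1-3/N)^L/n\ge1/(2n)$. A policy's loss is the expected sum of $\Delta$ along its path, so the two losses total at least $\delta L/4$. □

### 3.4 The Source of the Price

The walking task has both random transitions and intermediate rewards. Without either one, the simple trade of the introduction is correct.

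**Theorem 3.7** *Among deterministic MDPs, the price of $H$ is $1/H$. The same holds among stochastic MDPs whose native rewards are zero before the last step.*

Proof. Choose a residue class of steps modulo $H$ that holds at most $|\mathrm{CR}|/H$ critical states. We shape only their optimal actions. If $m_H(s)$ or $m_L(s)$ contains no step of this class, it reaches the end of the task unshaped and is accurate. Assume now that it contains such a step.

In the deterministic case, use the bonus $L+1$. A best path must collect every bonus in the sub-MDP, because $\pi^*$ does. If $s$ is shaped, this determines the first action. Otherwise, the part of the path before the first shaped state is a best native path to that state. Followed by $\pi^*$, it is optimal in $M$, so it begins with $\pi^*(s)$.

In the second case, use the bonus $V^*(s)$. Each bonus, and the final native reward, is at most $Q^*(s_j,a_j)$ at the step where it is paid. With no intermediate native rewards, $\mathbb E[Q^*(s_j,a_j)]$ cannot increase with $j$, and it is constant under $\pi^*$. Let $q\ge1$ count the steps of the class in the sub-MDP, plus one if it includes the last step. A policy starting with $a$ earns at most $qQ^*(s,a)$, while $\pi^*$ earns $qV^*(s)$.

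For the lower bound in both cases, take a single correct path, with reward 1 for completing it and no other reward. Every block of $H$ consecutive steps before the last must contain a shaped state, or all actions at its start appear equal. Thus $|f|\ge\lfloor(L-1)/H\rfloor$, while $|\mathrm{CR}|=L$. □

One might suspect that faithfulness is the expensive requirement. In fact, dropping it saves very little.

**Theorem 3.8** *If $f$ need not be faithful, the price of every $H\ge2$ is $1/2$.*

Proof. Shape the even steps or the odd steps, whichever hold fewer critical states, working backward. At a shaped step $z$, let $e=\min(z+H-1,L)$. For each critical $s\in S_z$, choose $f(s,\pi^*(s))$ so that $Q^f_e(s,\pi^*(s))=V^*(s)+K_z$, where $K_z$ is a constant. The other action values at step $z$ do not depend on $K_z$.

For large $K_z$, each such $m_H(s)$ is therefore accurate. Moreover, $V^f_e\le V^*+K_z$ on $S_z$, with equality at critical states. A critical state $s$ at step $z-1$ then has $Q^f_e(s,a)\le Q^*(s,a)+K_z$, with equality for $\pi^*(s)$. Its sub-MDP is accurate too. An unshaped last step is always accurate.

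For the lower bound, take actions $1,2,3$, lane states $y_{i,t}$ for $0\le i\le n$, and decision states $p_{i,t}$ for $1\le i\le n$. Choose numbers $w_{i,t}$, for $i\ge1$ and $1\le t<L$, that are linearly independent over the rationals. Put $w_{0,t}=w_{i,L}=0$, and let $\theta>0$.

- From $s_0$, move to a uniformly random $p_{i,1}$, with reward $-\mathbf 1[a\ne2]$.
- From $y_{i,t}$, move to $y_{i,t+1}$, with reward $w_{i,t}-w_{i,t+1}-\mathbf 1[a\ne2]$.
- From $p_{i,t}$, move to $p_{i,t+1}$, $y_{i,t+1}$, or $y_{0,t+1}$ with probabilities $1/2$, $a/8$, and $(4-a)/8$. The reward is $-(a\,w_{i,t+1}+\theta\,\mathbf 1[a\ne2])/8$.

Then $V^*(y_{i,t})=w_{i,t}$, action 2 is uniquely optimal, and $|\mathrm{CR}|\le(2n+1)L$.

Let $b_{i,z}$ be the change that $f$ makes in the best reward at $y_{i,z}$. If $p_{i,t}$ is unshaped and $t+H<L$, the accuracy of $m_H(p_{i,t})$ requires

$$\Big|\sum_{z=t+1}^{t+H-1}(b_{i,z}-b_{0,z})-w_{i,t+H}\Big|<\theta.$$

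Suppose that these unshaped decision states outnumber the shaped lane states. The sums are then rational linear forms that outnumber their unknowns, so they satisfy a nontrivial rational relation. The numbers $w_{i,t+H}$ satisfy no such relation. The inequalities thus have no solution when $\theta$ is small enough. One $\theta$ serves for all of the finitely many possible sets of shaped states. For this $\theta$ we obtain $|f|\ge n(L-1-H)$. Let $L\to\infty$ and then $n\to\infty$. □

## 4. The Algorithm

Theorem 3.1 also shows how a learner can avoid the threshold. Clearing an edge takes two shaped steps, but many sub-MDPs can share that edge. The HORIZON_LEARN algorithm of Laud and DeJong solves sub-MDPs of equal length, so its edge moves at every step. Figure 1 instead ends the sub-MDPs at common checkpoints.

```
CHECKPOINT_SHAPE (MDP M, Horizon H)
  Compute V*, π*, and CR.
  Choose j so that the steps congruent to j-1 or j (mod H+1)
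    hold as few critical states as possible.
  Let U be the remaining steps.
  Let the checkpoints be L and the steps congruent to j.
  For each step t:
    If t is in U, let h(t) be the distance to the next checkpoint.
    Otherwise, let h(t) = 1.
  Return f_U and h.
```

*Figure 1. The CHECKPOINT_SHAPE algorithm. At step $t$, the learner solves a sub-MDP of length $h(t)$.*

Say that $f$ gives *flexible horizon* $H$ if every critical state has an accurate sub-MDP of some length at most $H$.

**Theorem 4.1** *For faithful shaping and $H\ge2$, the price of flexible horizon $H$ is $2/(H+1)$, and CHECKPOINT_SHAPE achieves it.*

Proof. Every checkpoint after step 0 is clear and $h(t)\le H$, so Theorem 3.1 gives accuracy. Averaging over $j$ gives $|f_U|\le2|\mathrm{CR}|/(H+1)$.

Conversely, let $f$ be faithful and give $W(n,L)$ flexible horizon $H$. Fix a terrain. By Theorem 3.2, a plain step $t\le L-2-H$ is followed, within $t+1,\dots,t+H$, by two consecutive steps that are not plain.

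It follows that each block $t,\dots,t+H$ within $t_0,\dots,L-3$ has two steps that are not plain. This is immediate if $t$ is plain, or if neither $t$ nor $t+1$ is. In the remaining case, take $t$ and the first member of the pair that follows $t+1$. Summing over disjoint blocks and over terrains gives

$$|f|\ge2n\lfloor(\ell-1)/(H+1)\rfloor-\ell.$$

Take limits as before. □

A learner that sometimes looks less far ahead can therefore need much less shaping.

## 5. Shaping at Intervals

We return to the experimental design of Laud and DeJong, in which shaping arrives at regular intervals. If the signal depends only on the current transition, even an interval of two can fail.

**Corollary 5.1** *Let $I\ge2$. No faithful shaping function confined to one residue class of steps modulo $I$ gives $W(1,L)$ a reward horizon $H\le L-3$.*

Proof. At steps outside the class, $c_t=0$. Every such step up to $L-2$ is therefore plain. If $I\ge3$, some $t\in\{0,1,2\}$ has both $t$ and $t+H-1$ outside the class. If $I=2$, take $t\in\{0,1\}$ outside the class. Then one of $t+H-1$ and $t+H$ is outside it as well. Both cases contradict Theorem 3.2 with $e=t+H$. □

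Their experiment accumulates the signal over each interval, so its reward depends on history. Memory of this kind changes the answer, and one bit of it is enough.

**Theorem 5.2** *Suppose that $f$ may also depend on a bit recording whether the agent has departed from $\pi^*$ since the last payment step. Then the price of $H$ is $1/H$.*

Proof. Take as payment steps a residue class modulo $H$ that holds at most $|\mathrm{CR}|/H$ critical states. At these critical states, pay $L+1$ for the optimal action if no departure has been recorded. Under $\pi^*$ none ever is, so $\pi^*$ collects every payment. A wrong first action surely forfeits the next payment and gains at most $L$ in native reward. If $m_H(s)$ or $m_L(s)$ has no payment step, it reaches the end of the task unshaped. The lower bound of Theorem 3.7 applies unchanged. □

Table 1 collects the results.

*Table 1. The exact worst-case amount of shaping for horizon $H\ge2$, as a fraction of $|\mathrm{CR}|$.*

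| Setting | Price |
|---|---|
| General MDPs | $H/(2H-1)$ |
| All horizons from $H$ to $H'$ | $H'/(H+H'-1)$ |
| Faithfulness not required | $1/2$ |
| Flexible horizon | $2/(H+1)$ |
| Deterministic MDPs | $1/H$ |
| Native reward only at the end | $1/H$ |
| One bit of memory | $1/H$ |

## 6. Conclusion

We have determined how much shaping a reward horizon requires. In the worst case, a trainer with complete knowledge of the task must shape about half as many states as the critical region contains before the horizon becomes sublinear in the task length. Slightly more than half makes the horizon constant. The cost arises when random transitions and intermediate rewards meet a Markov shaping signal and a lookahead of fixed length. Removing any one of these four features brings the price down to order $1/H$. Our hard tasks use three actions, and we have not determined the exact price for two.
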